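# A SHORT PROOF OF THE ERROR BOUND FOR TRACKING A RANDOM WALK WITH UNKNOWN DRIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Le Calvez, Delyon and Juditsky track a noisy random walk with a moving average whose length is chosen from the data, and they bound its mean square error. We give a short proof of a sharper bound under their assumptions, which include independent symmetric noises with tails dominated by the Gaussian tail. The proof consists of one deterministic inequality, one variance computation and one Gaussian integral. Their theorem follows for every dimension $d$ and threshold $K>0$, with an explicit constant $C(K,d)$. One can take $C=3$ when $d\le 8$ and $K\ge1$, and in every dimension for the threshold used in their simulations. For $d\ge9$, we show that no single constant serves for all $K\ge 1$.

## 1. INTRODUCTION

To follow a drifting parameter, one must decide how much of the past to average. The paper [3] studies this question for the model in $\mathbb R^d$

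$$\theta_{t+1}=\theta_t+\gamma w_t,\qquad y_t=\theta_t+e_t. \tag{1}$$

The vectors $w_t$ and $e_t$ are all independent and centered, with covariance matrices $I$ and $\sigma_e^2I$. The level $\sigma_e>0$ is known and $\gamma$ is not. Write $R(u)=(E\|u-\theta_t\|_2^2)^{1/2}$. The theorem of [3] compares the selected average $\hat\theta_t$ with the average $\hat\theta_t^{(i^*)}$ that balances bias and noise. In the notation recalled below, it states that for some constant $C$

$$R(\hat\theta_t)\le R(\hat\theta_t^{(i^*)})+Kd\,\sigma_{i^*}+C\sigma_0\big(Kd\,e^{-K^2d^2/16}\,i^*\big)^{1/2}. \tag{2}$$

The selection rule is a form of Lepski's method [4], [5]. For such rules, the error caused by too long a window is bounded by construction. The work lies in the short windows, where the error of one estimator must be integrated over a rare event involving other estimators. The sketch in [3] treats them with a deviation lemma, a tail comparison for sums of random vectors, and an integration that is not written out. In related models with deterministic bias, [6] sums over the values of the selected index and applies the Cauchy–Schwarz inequality with higher moments, while [7] changes measure from the model without bias.

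We avoid this step. When the window is too short, the distance to $\hat\theta_t^{(i^*)}$ is at most one of the test statistics that exceeded its own threshold. It then suffices to integrate each statistic over its own tail, which is a one-dimensional computation. No splitting of the expectation, tail comparison for sums, or higher moment is needed.

Several ingredients are borrowed. The bound for long windows is classical, and is Lemma 1 of [3]. Measuring the distance to the ideal estimator, and using the variances of differences of estimators, is done in [6] and [7]. Pathwise bounds with a maximum of excesses as remainder are standard for the different selection rule of [2]; see [1] for a recent example. We have not seen elsewhere the short-window case of our Lemma 1, or its combination with the cancellation in Lemma 2. The proof uses no result from these papers.

## 2. BIAS AND NOISE

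Fix $t\ge m_0\ge1$. For $0\le i\le i_{\max}=\lfloor\log_2(t/m_0)\rfloor$, let $m_i=2^im_0$ and let $\hat\theta_t^{(i)}$ be the mean of $y_{t-m_i+1},\dots,y_t$. Since $\theta_{t-k}=\theta_t-\gamma\sum_{l=1}^kw_{t-l}$, we have

$$\hat\theta_t^{(i)}-\theta_t=\frac1{m_i}\sum_{l=0}^{m_i-1}e_{t-l}-\gamma\sum_{l\ge1}a_{il}\,w_{t-l},\qquad a_{il}=\max\Big(0,\,1-\frac l{m_i}\Big). \tag{3}$$

The mean squared norms of the two terms, called noise and bias in [3], are

$$\sigma_i^2=\frac{\sigma_e^2d}{m_i}=2^{-i}\sigma_0^2,\qquad b_i^2=\gamma^2d\sum_{l\ge1}a_{il}^2=\frac{\gamma^2d\,(m_i-1)(2m_i-1)}{6m_i}.$$

As $i$ grows, $\sigma_i$ decreases, while $a_{il}$ and $b_i$ are nondecreasing.

## 3. THE ALGORITHM

Fix $K>0$. Call the index $i$ *accepted* if

$$\|\hat\theta_t^{(i)}-\hat\theta_t^{(j)}\|_\infty\le K\sigma_j\qquad\text{for all }0\le j\le i.$$

Thus $\hat\theta_t^{(i)}$ must lie in each cube of side $2K\sigma_j$ centered at $\hat\theta_t^{(j)}$. The index $0$ is always accepted. The output is $\hat\theta_t=\hat\theta_t^{(\hat\imath)}$, where

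$$\hat\imath\text{ is accepted, and either }\hat\imath=i_{\max}\text{ or }\hat\imath+1\text{ is not accepted.} \tag{4}$$

Section 3 of [3] stops just before the first rejection, and Section 4 of [3] takes the largest accepted index. Both choices satisfy (4), which is all that we use.

## 4. THE BOUND FOR THE MEAN SQUARE ERROR

Let $\mathcal N$ be a standard Gaussian variable. We assume:

- **(A1)** $b_0\le\sigma_0$.
- **(A2)** Every coordinate $X$ of $e_s/\sigma_e$ or of $w_s$, at any time $s$, satisfies $P(|X|\ge\lambda)\le P(|\mathcal N|\ge\lambda)$ for all $\lambda\ge0$.
- **(A3)** Every such coordinate has a symmetric law.

By (A1) we can define

$$i^*=\max\{0\le i\le i_{\max}: b_i\le\sigma_i\}.$$

By monotonicity, $b_i\le\sigma_i$ for all $i\le i^*$.

**Remark.** In [3] the tail bound is imposed on the sup norms, which implies (A2). Independence in time is stated there in Lemma 3. Symmetry is also written there for the sup norms. Since these are nonnegative, we read it as symmetry of the noises themselves. The end of Section 5 shows what holds with no symmetry at all.

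**Theorem.** *Under (A1)–(A3), for all $d\ge1$ and $K>0$,*

$$R(\hat\theta_t)\le R(\hat\theta_t^{(i^*)})+K\sqrt d\,\sigma_{i^*}+\sigma_0\Big(2d\,(1+K\sqrt d)\,e^{-K^2d/2}\,i^*\Big)^{1/2}. \tag{5}$$

*Consequently, inequality (2) holds:*

- *(a) for all $d$ and $K>0$, with $C^2=2(K^{-1}+\sqrt d)\,e^{K^2d(d-8)/16}$;*
- *(b) with $C=3$, if $d\le8$ and $K\ge1$;*
- *(c) with $C=3$ for all $d$, if $i_{\max}\ge1$ and $K^2\ge\log(4i_{\max}2^{i_{\max}})$.*

The threshold in the simulations of [3] is the case of equality in (c).

**Proof.** Put $\Delta_{ji}=\hat\theta_t^{(i)}-\hat\theta_t^{(j)}$. Let $T$ be the largest statistic, up to the index $i^*$, that exceeds its threshold:

$$T=\max\big\{\|\Delta_{ji}\|_\infty:\ 0\le j<i\le i^*,\ \|\Delta_{ji}\|_\infty>K\sigma_j\big\},\qquad\max\emptyset=0.$$

**Lemma 1.** *For every realization, $\|\hat\theta_t-\hat\theta_t^{(i^*)}\|_\infty\le\max(K\sigma_{i^*},T)$.*

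If $\hat\imath\ge i^*$, the distance is at most $K\sigma_{i^*}$ because $\hat\imath$ is accepted. If $\hat\imath<i^*$, the index $\hat\imath+1\le i^*$ fails its test against some $j\le\hat\imath$, so $T>K\sigma_j\ge K\sigma_{\hat\imath}$. The distance $\|\Delta_{\hat\imath i^*}\|_\infty$ is then either at most $K\sigma_{\hat\imath}<T$, or one of the numbers whose maximum is $T$. This proves the lemma.

**Lemma 2.** *For $j<i\le i^*$, each coordinate $Z$ of $\Delta_{ji}$ is centered Gaussian, with variance at most $\sigma_j^2/d$.*

For $X$ as in (A2),

$$1=EX^2=\int_0^\infty2\lambda\,P(|X|\ge\lambda)\,d\lambda\le\int_0^\infty2\lambda\,P(|\mathcal N|\ge\lambda)\,d\lambda=1.$$

So the two tails coincide, and $X$ is standard Gaussian by (A3). By (3), $Z$ is a linear combination of independent variables of this kind.

In each coordinate, the noise averages over the windows $j$ and $i$ have covariance $\sigma_e^2/m_i$. Also $0\le a_{jl}\le a_{il}$. Therefore

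$$d\,EZ^2=\sigma_j^2-\sigma_i^2+\gamma^2d\sum_{l\ge1}(a_{il}-a_{jl})^2\le\sigma_j^2-\sigma_i^2+b_i^2\le\sigma_j^2. \tag{6}$$

This proves the lemma.

Now put $\kappa=K\sqrt d$. The function $z^21_{|z|>K\sigma_j}$ is nondecreasing in $|z|$. Lemma 2 and an integration by parts thus give

$$E\,Z^21_{|Z|>K\sigma_j}\le\frac{\sigma_j^2}d\,E\,\mathcal N^21_{|\mathcal N|>\kappa}=\frac{\sigma_j^2}d\Big(\sqrt{\tfrac2\pi}\,\kappa e^{-\kappa^2/2}+P(|\mathcal N|>\kappa)\Big)\le\frac{\sigma_j^2}d(1+\kappa)e^{-\kappa^2/2}.$$

By definition, $T^2$ is at most the sum of the variables $Z^21_{|Z|>K\sigma_j}$ over the $d$ coordinates and the pairs $j<i\le i^*$. Each $j$ has at most $i^*$ partners $i$, and $\sum_j\sigma_j^2\le2\sigma_0^2$. Hence

$$ET^2\le2\sigma_0^2\,i^*\,(1+\kappa)e^{-\kappa^2/2}.$$

Lemma 1 and $\|u\|_2\le\sqrt d\,\|u\|_\infty$ give

$$\|\hat\theta_t-\theta_t\|_2\le\|\hat\theta_t^{(i^*)}-\theta_t\|_2+\kappa\sigma_{i^*}+\sqrt d\,T,$$

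and (5) follows from the triangle inequality in $L^2$.

It remains to compare (5) with (2). For the constant in (a), their last terms are equal, and $\sqrt d\le d$. In case (b), this constant satisfies $C^2\le2(1+\sqrt8)<9$.

In case (c) we have $K\ge1$, so by (b) we may suppose $d\ge9$. Then $\sigma_0^2\,i^*e^{-K^2d/2}\le\sigma_{i^*}^2\,i^*2^{i^*}e^{-K^2}\le\sigma_{i^*}^2/4$ and $1\le\kappa\le Kd/3$. The last two terms of (5) therefore add up to at most

$$\big(\kappa+\sqrt{d\kappa}\,\big)\sigma_{i^*}\le\Big(\frac13+\frac1{\sqrt3}\Big)Kd\,\sigma_{i^*}\le Kd\,\sigma_{i^*}.\qquad\blacksquare$$

## 5. THE CONSTANT AND THE ASSUMPTIONS

This section is not needed for the proof. The statement in [3] does not say what $C$ may depend on. Our constant never depends on $t$, $m_0$, $\gamma$ or $\sigma_e$. We now show that its dependence on $K$ cannot be removed in general.

**Proposition.** *Fix $d$, take $\gamma=0$, and fix any noises satisfying (A2) and (A3).*

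- *(i) Let $c>d/2$. No constant $C$ makes (2), with $e^{-cK^2}$ in place of $e^{-K^2d^2/16}$, true for all $t$ and all $K\ge1$. When $d\ge9$, this applies to (2) itself.*
- *(ii) No constant $C$ makes (2) true for all $t$ and all $0<K<1$.*

Such noises exist in every dimension, even with the sup-norm tail condition of [3]: multiply a scalar Gaussian variable by an independent vector of independent uniform signs.

**Proof.** Since $\hat\imath$ is accepted, $\|\hat\theta_t-\hat\theta_t^{(0)}\|_\infty\le K\sigma_0$. The first coordinate of $\hat\theta_t^{(0)}-\theta_t$ has the law of $\sigma_0\mathcal N/\sqrt d$. Hence, for every $t$,

$$R(\hat\theta_t)\ge\frac{\sigma_0}{\sqrt d}\,P\big(|\mathcal N|>K\sqrt d+1\big)^{1/2}. \tag{7}$$

Take $t=2^nm_0$. Then $i^*=n$, and the first two terms on the right of (2) add up to $(1+Kd)2^{-n/2}\sigma_0$.

For (i), take $n=\lceil2cK^2\rceil$ and let $K\to\infty$. The proposed upper bound is $O(K^{3/2}e^{-cK^2/2})$, whereas the lower bound (7) is $e^{-K^2d/4-O(K)}$. These are incompatible for $c>d/2$. Note that $d^2/16>d/2$ when $d\ge9$.

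For (ii), let $K\to0$ and then $n\to\infty$. The right side of (2) tends to zero, and that of (7) does not. $\blacksquare$

So the coefficient $d/2$ in the exponent of (5) is optimal. Lemmas 2 and 3 of [3] lead to the exponent $K^2d/16$, which suggests that $Kd$ in (2) was meant to be $K\sqrt d$. For $K\ge1$, our argument also proves that version with a numerical constant, even without (A3).

Indeed, let $X$ be as in (A2) and let $X'$ be an independent copy. Jensen's inequality, the convexity of $\cosh$ and (A2) give

$$Ee^{sX}\le E\cosh\big(s(X-X')\big)\le E\cosh(2sX)\le e^{2s^2}.$$

The computation (6) does not use (A3). It shows that $U=\sqrt d\,Z/\sigma_j$ is a combination of independent variables $X$ whose squared coefficients sum to at most $1$. Chernoff's bound gives $P(|U|>u)\le2e^{-u^2/8}$, so

$$E\,U^21_{|U|>\kappa}=\kappa^2P(|U|>\kappa)+\int_\kappa^\infty2u\,P(|U|>u)\,du\le2(\kappa^2+8)e^{-\kappa^2/8}.$$

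Use this in place of the Gaussian integral in Section 4. For $K\ge1$ we have $d\le\kappa^2$, and we obtain under (A1) and (A2) alone

$$R(\hat\theta_t)\le R(\hat\theta_t^{(i^*)})+\kappa\sigma_{i^*}+C\sigma_0\big(\kappa e^{-\kappa^2/16}\,i^*\big)^{1/2},\qquad C^2=\sup_{x\ge1}4x(x^2+8)e^{-x^2/16}<\infty.$$

## 6. CONCLUSION

The error bound of [3] follows from two facts. A premature stop costs no more than the largest statistic that exceeded its threshold. Up to the index $i^*$, the overlap of two windows removes at least as much variance from their difference as the drift adds. Under (A1)–(A3), these facts give the bound with explicit constants and with the optimal exponential rate in $K$.
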